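# Linear Concept Geometry Is Provably Optimal for Resolving Polysemy in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word carries many concepts, and a few-shot prompt selects the one that all its words share. Bu et al. (2024) modelled this with a linear geometry of concepts, and analyzed a one-layer transformer trained on words with $O(1)$ concepts. We determine how much polysemy that geometry can handle, and show that no other representation does better. Suppose each word carries about $s=K^\alpha$ of $K$ concepts. If $\alpha<1/2$, one attention head on the linear geometry solves the task without any MLP, and SGD learns such a head from nearly monosemous prompts. If $\alpha>1/2$, every transformer with $K^{o(1)}$ heads, tokens and bits of precision needs $s^{1-o(1)}$ MLP neurons to beat guessing from $o(\log K)$ demonstrations. This holds for every word embedding, every embedding dimension and every depth. The linear geometry attains the bound. Thus the optimal number of neurons jumps at $s=\sqrt K$ from zero to about one per concept of a word. The proof rests on a new average-case communication bound that charges messages about one word and messages about two words separately.

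## 1 Introduction

Consider the prompt "Japan: sakura, France: iris, China: ?". Each word has many attributes, and the intended one is visible only as what the words have in common. Empirical and theoretical work suggests that language models store such attributes linearly: a word is a sum of concept vectors, and different concepts are nearly orthogonal [3, 4, 5].

Bu et al. [1] asked whether and how this geometry makes in-context learning (ICL) efficient. They studied one attention head followed by an MLP whose width may be logarithmic in the number of concepts. Their training words carry $O(1)$ concepts each, and they state an out-of-distribution (OOD) guarantee that allows much more polysemous words at test time.

Two issues remain. First, highly polysemous words share many concepts by accident, and these overlaps may hide the intended one. Second, a guarantee for one embedding cannot show that its geometry is the right one. A nonlinear embedding in a huge dimension, or a deep stack of attention layers that intersects the words one at a time, might do far better.

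> **Essential Question.** How much polysemy can a transformer resolve in context by means of linear concept geometry, and can any other embedding or any greater depth resolve more?

We answer this question in the few-shot regime, up to subpolynomial factors.

1. **A sharp threshold.** Attention alone resolves up to $\sqrt K$ concepts per word. Beyond that, $s^{1-o(1)}$ neurons are necessary and sufficient, unless the model has polynomially many heads, tokens or bits of precision.
2. **Optimality of the linear geometry.** The lower bound covers arbitrary embeddings, weights, activations and depths. The geometry of [1] matches it on both sides of the threshold with one head. A head trained at $s=1$ generalizes all the way to the threshold.
3. **The origin of the threshold.** It is set by the number of tokens that enter an attention score. Scores on $r$ tokens move it to $K^{1-1/r}$, while additional layers do not move it.

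## 2 Related Work

**Concept Geometry and In-Context Learning.** The analyses [1, 2] fix a linear geometry and study the training of a shallow model. Garg, Kleinberg and Peng [6] show that reading $s$-sparse features with linear probes from a linear representation takes dimension about $s^2$, up to logarithms. Our threshold is also quadratic in $s$, but we assume neither a linear representation nor a linear read-out.

**Lower Bounds for Transformers.** Most unconditional bounds concern one layer [7, 8, 9, 10]. Chen, Peng and Wu [11] treat constant-depth causal transformers on long inputs, with a bound that becomes vacuous when the embedding dimension is large. We treat short prompts, with no restriction on dimension or masking. Sanford, Hsu and Telgarsky [7] separate pairwise from third-order attention at one layer. Theorem 2 gives a separation at every depth in our regime. It does not address their conjecture about long sequences.

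**Communication Complexity of Set Intersection.** Number-on-forehead (NOF) disjointness has polynomial worst-case complexity [12, 13, 14], proved with correlated hard inputs. Product distributions have been studied for two parties [15, 16] and for parties who each see one input [17]. We need independent sparse inputs, overlapping views, and two separate budgets. A single budget could not give our theorem, because the intersection of two words can be announced in about $(s^2/K)\log K$ bits, which is far less than $s$.

We use several known ideas: simulating gates by protocols [18], repeated Cauchy–Schwarz [19], approximating acceptance probabilities by polynomials [20, 14], and decomposing sets into spread pieces [21, 22]. The main new ingredient is Lemma 3, a Cauchy–Schwarz induction that stays effective down to the optimal sparsity.

## 3 Problem Setup

**Notations.** We write $[K]=\{1,\dots,K\}$ with $K\ge2$. Logarithms are in base 2, and $\operatorname{sig}(t)=1/(1+e^{-t})$. The letter $C$ denotes absolute constants, and a subscript indicates a dependence.

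### 3.1 Data Distribution

A *word* is a vector $z\in\{0,\pm1\}^K$. The entry $z_k$ is $0$ if concept $k$ is absent, and otherwise says which of its two opposite senses is present.

**Definition 1 (Prompt distribution $\mathcal D_s$).** Let $1\le s\le K$, $p=s/K$, $L\ge1$ and $N=L+1$. A prompt consists of demonstrations $z_1,\dots,z_L$ and a query $z_N$. Draw a *co-concept* $k^*$ uniformly from $[K]$. Given $k^*$, all entries are independent:

- each $z_{l,k^*}$ is a uniform sign;
- for $k\ne k^*$, the entry $z_{l,k}$ is $0$ with probability $1-p$, and a uniform sign otherwise.

The label is $y=z_{N,k^*}$.

The training model of [1] corresponds to $s=\Theta(1)$, with $K$ counting task-relevant concepts. Except with probability $Kp^{L+1}$, the co-concept is the only concept common to all words. So for $s=K^\alpha$ with $\alpha<1$, a constant number of demonstrations determines the label.

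**Definition 2 (Linear concept geometry).** Fix $\kappa\in(0,1)$. Let $\boldsymbol a_k,\boldsymbol b_k\in\mathbb R^{2K}$ be mutually orthogonal, with $\|\boldsymbol a_k\|^2=(1+\kappa)/2$ and $\|\boldsymbol b_k\|^2=(1-\kappa)/2$. Put
$$\boldsymbol x(z)=\sum_k\big(|z_k|\,\boldsymbol a_k+z_k\,\boldsymbol b_k\big).$$

As in [1], the two senses $\boldsymbol a_k\pm\boldsymbol b_k$ have positive inner product and different concepts are orthogonal. Our constructions append one-hot positions and zero coordinates to $\boldsymbol x(z)$.

### 3.2 Transformer Model

The input has $n\ge N$ tokens: the words, and any number of constant tokens. Word $l$ starts in the state $h_l=E_l(z_l)\in\mathbb R^d$. **The dimension $d$ and the maps $E_l$ are arbitrary.** They may also depend on noise independent of the prompt. This covers the label vectors and Gaussian noise of [1], lookup tables, and any preprocessing of single words.

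The model applies any sequence of the following sublayers, with arbitrary token-wise affine maps in between:
$$
\begin{aligned}
\text{attention:}\quad &h_i\leftarrow h_i+\sum_{\text{heads}}\sum_j\operatorname{softmax}_j\big(\langle \mathbf W_Kh_j,\mathbf W_Qh_i\rangle\big)\,\mathbf W_Vh_j,\\
\text{MLP:}\quad &h_i\leftarrow h_i+\mathbf W_2\,\phi(\mathbf W_1h_i+c),\\
\text{normalization:}\quad &h_i\leftarrow h_i+\psi(\|\mathbf Uh_i\|^2)\,\mathbf Vh_i .
\end{aligned}
$$
Each head has its own matrices and any fixed mask. The functions $\phi$ and $\psi$ are arbitrary, and $\phi$ need not act coordinatewise. Gated MLPs, pre-normalization and post-normalization are therefore included. The output is an affine functional of the query's final state.

Let $H$ be the total number of heads and normalization sublayers. Let $m$ be the total number of *neurons*, that is, rows of the matrices $\mathbf W_1$.

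**Testing Setting.** Some limit on precision is needed, since one exact real number could carry the whole prompt into $\phi$. We impose it only on the scalars that enter a nonlinearity. A *gate* is an attention score, a pre-activation, a squared norm $\|\mathbf Uh_i\|^2$, or the output.

**Definition 3 (Test error at precision $B$).** Let $B\ge1$ be an integer. A *$B$-bit run* evaluates the gates in order, and replaces each by a number within $2^{-B}$ of it before continuing. The model *answers* a prompt if, in every $B$-bit run, all gates evaluate within $[-2^B,2^B]$ and the output has sign $y$. We write $\operatorname{err}_s$ for the probability under $\mathcal D_s$ that the prompt is not answered.

Exact arithmetic with moderate weights is covered. For instance, take polylogarithmic depth, standard activations, polynomially bounded sizes and norms, and an inverse-polynomial margin. Then $B=\operatorname{polylog}K$ suffices, by Lemma 4.

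## 4 Theoretical Results

**Theorem 1 (The cost of polysemy).** Let $L\le K$.

1. With the linear geometry, one head and no neurons achieve $\operatorname{err}_s\le s^2/K$ at precision $4$.
2. For every $\varepsilon\in(0,1)$, with the linear geometry, one head and $O(Ls\log K/\varepsilon)$ ReLU neurons achieve $\operatorname{err}_s\le\varepsilon+Kp^{L+1}$ at precision $O_\kappa(\log K)$.
3. Every transformer, with every embedding, satisfies
$$
\operatorname{err}_s\ \ge\ \frac12-C^L\,Q^{3/2}\left(\sqrt{\frac ms}+\sqrt{\frac K{s^2}}\right),\qquad Q=n^2(H+1)B+\log K .
$$

Parts 1 and 2 use at most $L+2$ tokens.

The dimension does not appear in part 3, and depth matters only through $H$, $m$ and $B$. Call a sequence of transformers *lean* if $n$, $H$ and $B$ are all $K^{o(1)}$.

**Corollary 1 (Phase transition).** Let $s=K^\alpha$ for a fixed $\alpha\in(0,1)\setminus\{1/2\}$. Let $L=o(\log K)$ satisfy $(1-\alpha)(L+1)>1$. The infimum of the exponents $\theta\ge0$ for which lean transformers with $m\le K^\theta$ can have vanishing error is
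$$
\theta^*(\alpha)=\begin{cases}0,&\alpha<1/2,\\ \alpha,&\alpha>1/2.\end{cases}
$$
It is the same over all embeddings as for the linear geometry alone. If $\alpha>1/2$ and $\theta<\alpha$, the error is at least $1/2-K^{-\Omega(1)}$.

This follows by taking $\varepsilon=1/\log K$ in part 2, and noting that $C^LQ^{3/2}=K^{o(1)}$ in part 3.

For example, let $s=K^{0.6}$. Two demonstrations determine the label with probability at least $1-K^{-0.2}$. Yet a lean transformer with $K^{0.59}$ neurons does essentially no better than a coin, whatever its embedding.

Below the threshold, a successful head can be learned from sparse words. Let the query attend to a constant token with score $0$, and to the first demonstration with score $g_{\mathbf W}=\boldsymbol x(z_N)^\top\mathbf W\boldsymbol x(z_1)$. The output is the weight on that demonstration minus $1/2$, namely $\operatorname{sig}(g_{\mathbf W})-1/2$.

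**Proposition 1 (OOD generalization up to the threshold).** Let $K\ge200$ and $\lambda=1/K$. Run SGD on $\ln(1+e^{-yg_{\mathbf W}})+\frac\lambda2\|\mathbf W\|_F^2$ from $\mathbf W^{(1)}=0$, with step sizes $1/(\lambda t)$ and fresh prompts from $\mathcal D_1$. At a precision depending only on $\kappa$, for every $1\le s\le\sqrt K$,
$$
\mathbb E\,\operatorname{err}_s(\mathbf W^{(T)})\le C_\kappa\left(\frac{s^2}K+\frac{K^2}T\right).
$$

**Remark (Comparison with related work).** Proposition 1 of [1] places no bound on the number of concepts per test word, and allows one head and logarithmic width. It asks that some demonstration have the query's label, which holds under $\mathcal D_s$ with probability $1-2^{-L}$. Take $L=2$ and $1/2<\alpha<2/3$. Theorem 1 shows that such a guarantee fails for polynomially bounded weights and an inverse-polynomial margin. Changing the training procedure or the embedding, or adding polylogarithmically many layers, cannot restore it.

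To locate the source of the exponent $1/2$, define a *head of order $r$*. It scores a token together with an $(r-1)$-tuple of tokens by a multilinear form in the $r$ states. It takes a softmax over the allowed tuples, and averages values that are sums of linear images of the tuple's states. Standard attention has order 2.

**Theorem 2 (Order sets the threshold).** Fix $2\le r\le L+1$. With the linear geometry, one head of order $r$ and no neurons achieve $\operatorname{err}_s\le Kp^r$ at precision $4$. Every transformer whose heads have order at most $r$ satisfies
$$
\operatorname{err}_s\ge\frac12-C_{L,r}\,Q_r^{3/2}\left(\sqrt{\frac ms}+\frac1{\sqrt{Kp^r}}\right),\qquad Q_r=n^r(H+1)B+\log K .
$$

So for fixed $L\ge r$ and $1-\frac1r<\alpha<1-\frac1{r+1}$, one head of order $r+1$ solves a task that lean attention-only models of order $r$ fail at every depth.

Both lower bounds come from a statement about communication. An *$(r,D_1,D_2)$-protocol* is a binary decision tree on $N$ rows $x_1,\dots,x_N\in\{0,1\}^K$. A *solo* node evaluates any Boolean function of one row. A *joint* node evaluates any Boolean function of $r$ rows. Each path has at most $D_1$ solo nodes and $D_2$ joint nodes.

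Under $\mathbb P_0$, all entries are independent Bernoulli$(\rho)$. Under $\mathbb P_1$, one uniformly random column is then set to all ones.

**Theorem 3 (Planted intersection with two budgets).** Let $2\le r\le N$, $0<\rho\le1/2$ and $q=D_2+\lceil\log K\rceil$. Every $(r,D_1,D_2)$-protocol satisfies
$$
|\mathbb P_1(\text{accept})-\mathbb P_0(\text{accept})|\le C^{N^{r-1}}\,q\left(\sqrt{\frac{D_1+q}{\rho K}}+\sqrt{\frac q{\rho^rK}}\right).
$$

**Corollary 2.** Fix $N\ge3$ and let $\rho=K^{-1/N}$. An $N$-party NOF protocol that decides disjointness with error $1/100$ under $\mathbb P_0$ needs $\Omega_N(K^{1/(3N)})$ bits.

We are not aware of an earlier polynomial NOF bound for disjointness under a product distribution.

## 5 Proof Idea

### 5.1 Transformers as Protocols

Once the earlier gates are known, every hidden state is a sum of functions of single words. A pre-activation can therefore be announced with solo bits, and an attention score with joint bits. The states themselves are never sent, which is why the embedding and its dimension play no role.

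### 5.2 Removing the Neurons

The solo bits confine each row to a set of measure about $2^{-D_1}$. We cut that set into pieces. In each piece, about $D_1$ columns are exceptional, and no collection of other columns is much more likely to be all ones than it was before. The planted column is rarely exceptional, so we discard that event.

### 5.3 Removing the Heads

The joint bits contribute a product of functions of pairs of rows. To remove one of them, we keep its two rows and apply Cauchy–Schwarz, duplicating everything else, including the planted columns.

Two duplicated columns may coincide. Carrying these collisions into later steps would create coincidences among many rows and lose the threshold. We instead pay for each collision at once, at a cost of order $1/(\rho^2K)$, and absorb it into the row measures. This shows that the $u$-th order effect of planting decays geometrically in $u$.

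### 5.4 From Many Planted Columns to One

Plant each column independently with probability $t$. By the decay just described, the acceptance probability is close to a polynomial of degree $q$ on an interval much longer than $q^2/K$. Markov's inequality for polynomials then bounds its derivative at $0$. That derivative is $K$ times the effect of planting one column.

## 6 Conclusion

For few-shot prompts, the linear geometry of concepts needs as few neurons as any embedding, up to subpolynomial factors. Below $\sqrt K$ concepts per word, one inner product finds the shared concept, and this skill transfers from sparse training data. Above $\sqrt K$, a lean model must do the work in its MLP, with about one neuron per concept of the word.

## References

[1] D. Bu, W. Huang, A. Han, A. Nitanda, T. Suzuki, Q. Zhang, H.-S. Wong. Provably transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS 2024.

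[2] D. Bu, W. Huang, A. Han, A. Nitanda, Q. Zhang, H.-S. Wong, T. Suzuki. Provable in-context vector arithmetic via retrieving task concepts. ICML 2025.

[3] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. Linear algebraic structure of word senses, with applications to polysemy. TACL, 2018.

[4] K. Park, Y. J. Choe, V. Veitch. The linear representation hypothesis and the geometry of large language models. arXiv:2311.03658.

[5] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. arXiv:2403.03867.

[6] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

[7] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896.

[8] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the transformer architecture. arXiv:2402.08164.

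[9] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.

[10] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

[11] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[12] T. Lee, A. Shraibman. Disjointness is hard in the multiparty number-on-the-forehead model. arXiv:0712.4279.

[13] A. Chattopadhyay, A. Ada. Multiparty communication complexity of disjointness. arXiv:0801.3624.

[14] A. Sherstov. Communication lower bounds using directional derivatives. J. ACM, 2014.

[15] L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. FOCS 1986.

[16] Z. Hunter, A. Milojević, B. Sudakov, I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490.

[17] N. Dershowitz, R. Oshman, T. Roth. The communication complexity of multiparty set disjointness under product distributions. STOC 2021.

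[18] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[19] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.

[20] A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.

[21] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[22] A. Kupavskii, D. Zakharov. Spread approximations for forbidden intersections problems. Advances in Mathematics, 2024.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML 2012.

## Appendix A: Limitations

The factor $C^L$ makes the lower bound informative only up to a small constant times $\log K$ demonstrations. The many-shot regime is open, as is the best dependence on $H$. Proposition 1 trains a merged query–key matrix, which is a convex problem. The network in Theorem 1(2) is a construction, and we do not claim that SGD finds it.

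## Appendix B: Preliminary Lemmas

We use two classical inequalities.

- **Bonami's inequality** [23, Chapter 9]. A multilinear polynomial $f$ of degree $u$ in independent uniform signs satisfies $\|f\|_\theta\le(\theta-1)^{u/2}\|f\|_2$ for $\theta\ge2$.
- **Markov's inequality for polynomials.** A real polynomial of degree at most $q$, bounded in absolute value by $A$ on $[0,t_0]$, has derivative at most $2Aq^2/t_0$ in absolute value there.

In Appendices B–D, fix $0<\rho\le1/2$ and $\Delta\ge1$. Let $P$ be the Bernoulli$(\rho)$ product measure on $\{0,1\}^K$, and write $x^T=\prod_{k\in T}x_k$.

**Definition 4.** For $F\subseteq[K]$, a nonnegative measure $\mu$ on $\{0,1\}^K$ is *$F$-spread* if:

- **(S1)** $\int x^T\,d\mu\le(2\rho)^{|T|}$ for all $T\subseteq[K]\setminus F$. In particular, $\mu$ has mass at most 1.
- **(S2)** $\int g\,d\mu\le2^\Delta\int g\,dP$ for every $g\ge0$ that does not depend on the coordinates in $F$.

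The definition immediately gives the following rule.

**Absorption.** If $\mu$ is $F$-spread and $k\notin F$, then both $\mu$ and $\frac{x_k}{2\rho}\mu$ are $(F\cup\{k\})$-spread.

**Lemma 1 (Spread decomposition; cf. [21, 22]).** Every $A\subseteq\{0,1\}^K$ can be partitioned into a remainder of measure at most $2^{-\Delta}$ and pieces $A'$, such that each $P(\cdot\mid A')$ is $F$-spread for some $F$ with $|F|\le\Delta$.

*Proof.* Repeat the following while the uncovered part $R$ has $P(R)>2^{-\Delta}$. Choose $F$ maximizing $(2\rho)^{-|F|}P(R\cap\{x^F=1\})$, and remove the piece $A'=R\cap\{x^F=1\}$.

Maximality gives (S1). Comparison with the empty set gives
$$(2\rho)^{|F|}2^{-\Delta}\le P(A')\le\rho^{|F|},$$
so $|F|\le\Delta$. For $g$ as in (S2), we have $\int_{A'}g\,dP\le\rho^{|F|}\int g\,dP$. Dividing by $P(A')$ proves (S2). ∎

The next lemma is a biased version of the level-$u$ inequality [23].

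**Lemma 2.** Let $\mu$ be $F$-spread, let $u\ge1$, and put $\gamma_u=\sqrt{24(\Delta+u)/(\rho K)}$. Then
$$
K^{-u}\sum_{\substack{k_1,\dots,k_u\notin F\\ \text{distinct}}}\left|\int\prod_{i=1}^u\Big(\frac{x_{k_i}}\rho-1\Big)d\mu\right|\le\gamma_u^u .
$$

*Proof.* By (S1), each integral has absolute value at most $3^u$. So we may assume $\Delta+u\le\rho K$. For suitable signs, the left side equals $\int f\,d\mu$, where
$$f=u!\,(\rho K)^{-u}\sum_{|T|=u,\ T\cap F=\emptyset}\pm\prod_{k\in T}(x_k-\rho).$$
Let $\theta=2\lceil\Delta/(2u)\rceil$, so that $\Delta\le\theta u\le\Delta+2u$. Hölder's inequality and (S2) give
$$\int f\,d\mu\le2^{\Delta/\theta}\|f\|_{L^\theta(P)}\le2^u\|f\|_{L^\theta(P)}.$$

Let $x'$ be an independent copy of $x\sim P$. By Jensen's inequality, replacing each $x_k-\rho$ by $x_k-x'_k$ does not decrease the norm. Condition on the set of coordinates where $x$ and $x'$ differ, and let $Y$ be its size. On that set the differences are independent uniform signs. Bonami's inequality bounds the conditional norm by
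$$\theta^{u/2}\,u!\,(\rho K)^{-u}\binom Yu^{1/2}\le(\theta uY)^{u/2}(\rho K)^{-u}.$$

The variable $Y$ is binomial with mean at most $2\rho K$. For an integer $j\ge1$, expanding $Y^j$ and summing one index at a time gives $\mathbb EY^j\le(2\rho K+j)^j$. Take $j=\theta u/2\le\rho K$. Then $\|f\|_{L^\theta(P)}\le(3\theta u/(\rho K))^{u/2}$, and the claim follows. ∎

## Appendix C: Cauchy–Schwarz with Absorbed Collisions

The induction runs over the following objects. A *system* consists of:

- a finite set of *rows* $v$, each with a type in $[N]$, a set $F_v\subseteq[K]$, and an $F_v$-spread measure $\mu_v$ for a variable $x_v\in\{0,1\}^K$;
- a finite family $\mathcal E$ of *slots*, each containing exactly one row of each type (different slots may contain the same rows);
- a family $\mathcal I$ of $r$-subsets of $[N]$, and for each $I\in\mathcal I$ a real function $f_I$ with $|f_I|\le1$ that depends only on rows with type in $I$.

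An assignment of columns $k\in[K]^{\mathcal E}$ is *proper* if $k_e\notin F_v$ whenever $v\in e$, and distinct slots that share a row receive distinct columns. Put $w_e=\prod_{v\in e}(x_{v,k_e}/\rho)$. With $k$ uniform on $[K]^{\mathcal E}$, the *value* of the system is
$$
\Lambda=\mathbb E_k\left[\mathbf 1\{k\text{ proper}\}\int\prod_{e\in\mathcal E}(w_e-1)\prod_{I\in\mathcal I}f_I\ \prod_vd\mu_v\right].
$$
The *load* of a row $v$ is
$$|\{e\in\mathcal E:v\in e\}|\cdot2^{|\{I\in\mathcal I:\ \operatorname{type}(v)\in I\}|}.$$

**Lemma 3.** If every load is at most $M$, then
$$
|\Lambda|\le\big(2^N\gamma_M+|\mathcal I|\,\beta\big)^{|\mathcal E|},\qquad\beta=2^{N+2}\sqrt{\frac{rM}{\rho^rK}} .
$$

*Proof.* We induct on $|\mathcal I|$.

**Base case: $\mathcal I=\emptyset$.** Let $e(l)$ be the row of type $l$ in slot $e$. Telescoping gives
$$
w_e-1=\sum_{l=1}^N\Big(\frac{x_{e(l),k_e}}\rho-1\Big)\prod_{j<l}\frac{x_{e(j),k_e}}\rho .
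$$
Choose one term for each slot, and call its index $l(e)$ the *level* of $e$. Let $C_v$ be the set of slots containing $v$ whose level equals the type of $v$. Let $U_v$ be the set of those whose level is larger. The integral of the chosen terms factors as $\prod_v\chi_v(k)$, where
$$
\chi_v(k)=\int\prod_{e\in C_v}\Big(\frac{x_{v,k_e}}\rho-1\Big)\prod_{e\in U_v}\frac{x_{v,k_e}}\rho\ d\mu_v .
$$
Redefine $\chi_v(k)$ as $0$ unless the columns on $C_v\cup U_v$ are distinct and avoid $F_v$. The contribution of this choice of levels is then at most $\mathbb E_k\prod_v|\chi_v(k)|$ in absolute value.

Fix the columns on $U_v$. By absorption and Lemma 2, the average of $|\chi_v|$ over the columns on $C_v$ is at most $2^{|U_v|}\gamma_M^{|C_v|}$.

Now average over the slots of level 1, then those of level 2, and so on. When level $l$ is reached, the factors of smaller type have been replaced by constants. A slot of level $l$ occurs in exactly one factor of type $l$ and in no factor of larger type. So the bounds multiply, and give $\prod_e2^{l(e)-1}\gamma_M$. Summing over the levels gives at most $(2^N\gamma_M)^{|\mathcal E|}$.

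**Inductive step.** Pick $I\in\mathcal I$ and put $\delta=2^N\gamma_M+(|\mathcal I|-1)\beta$. Call a row *kept* if its type lies in $I$.

*Step 1: doubling.* Write $\Lambda=\int f_I\,G$, where the integral is over the kept rows and $G$ includes the average over $k$ and the integrals over all other rows. The measures have mass at most 1, so $\Lambda^2\le\int G^2$.

Expanding $G^2$ duplicates every slot and every row that is not kept. Denote the two copies of the slots by $\mathcal E$ and $\mathcal E'$. The function $f_I$ disappears. Each other $f_{I'}$ becomes a product of two copies, which still depends only on rows with type in $I'$. All loads are unchanged.

Thus $\int G^2$ is the value of the doubled system, except that $k$ is only required to be proper on $\mathcal E$ and on $\mathcal E'$ separately.

*Step 2: isolating the collisions.* Two slots *collide* if they share a row and receive the same column. They must then lie in different copies and share a kept row. Let $Z(k)$ be the set of slots that collide with some other slot.

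Fix a possible value $Z$ of $Z(k)$, together with the columns on $Z$. The remaining slots must collide with nothing. Their columns therefore range exactly over the proper assignments for the enlarged sets
$$F_v'=F_v\cup\{k_e:e\in Z,\ v\in e\}.$$

*Step 3: absorbing the collisions.* Expand
$$\prod_{e\in Z}(w_e-1)=\sum_{Z'\subseteq Z}\pm\prod_{e\in Z'}w_e.$$
For a given $Z'$, let $U$ be the set of distinct pairs $(v,k_e)$ with $v\in e\in Z'$. Such a pair occurs at most twice if $v$ is kept, and once otherwise. Hence $(N-r/2)|Z'|\le|U|\le N|Z'|$, and
$$
\prod_{e\in Z'}w_e=c\prod_{(v,k)\in U}\frac{x_{v,k}}{2\rho},\qquad c=\rho^{-N|Z'|}(2\rho)^{|U|}\le\big(2^N\rho^{-r/2}\big)^{|Z'|}.
$$
Absorb the factors $x_{v,k}/(2\rho)$ into the measures, which become $F'_v$-spread. What remains is a system with $2|\mathcal E|-|Z|$ slots, $|\mathcal I|-1$ functions, and loads at most $M$.

Apply the induction hypothesis and sum over $Z'$. The average over the remaining columns has absolute value at most
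$$\big(2^{N+1}\rho^{-r/2}\big)^{|Z|}\,\delta^{2|\mathcal E|-|Z|}.$$

*Step 4: counting the collisions.* We claim that the possible assignments on $Z$ form at most a fraction $2^{|Z|}(rM/K)^{|Z|/2}$ of $[K]^Z$. This is trivial if $rM>K$.

Otherwise, note that the collision graph on $Z$ has no isolated vertex. It therefore has a rooted spanning forest with at least $|Z|/2$ non-roots. There are at most $2^{|Z|}$ choices for the set of roots. Each root has $K$ possible columns. Each non-root copies the column of its parent, which is one of at most $rM$ slots. This proves the claim.

Combining Steps 3 and 4,
$$
\Lambda^2\le\sum_{Z\subseteq\mathcal E\sqcup\mathcal E'}\beta^{|Z|}\delta^{2|\mathcal E|-|Z|}=(\delta+\beta)^{2|\mathcal E|}.\qquad∎
$$

## Appendix D: The Communication Bound

*Proof of Theorem 3.* Set $\Delta=D_1+q$ and
$$a=\sqrt{\Delta/(\rho K)}+\sqrt{q/(\rho^rK)}.$$
We may assume $\Delta\le\rho K$, since otherwise the bound is trivial.

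**Step 1: cells.** The inputs that reach a leaf form a set $R\cap G$. Here $R$ is the product set cut out by the solo nodes. The indicator of $G$ is a product $\prod_If_I$ over the $r$-subsets of $[N]$, where $f_I$ is a Boolean function of the rows in $I$.

Any input lies in $R$ for at most $2^{D_2}$ leaves. To see this, follow the input at solo nodes and branch both ways at joint nodes.

For every accepting leaf, apply Lemma 1 to each of the $N$ factors of $R$. A *cell* $c$ is an accepting leaf together with one piece of each factor. Let $A_c$ be the product of these pieces, $G_c$ the leaf's set $G$, and $F_c$ the union of the pieces' sets $F$. Then:

- the sets $A_c\cap G_c$ are disjoint and consist of accepted inputs;
- they cover the accepted inputs up to $\mathbb P_0$-measure $2^{D_1+D_2}N2^{-\Delta}\le N/K$;
- $\sum_c\mathbb P_0(A_c)\le2^{D_2}$ and $|F_c|\le N\Delta$;
- $\mu_c=\mathbb P_0(\cdot\mid A_c)$ is a product of $F_c$-spread measures.

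**Step 2: a bounded polynomial.** For $S\subseteq[K]$, let $\mathbb P_S$ be $\mathbb P_0$ with the columns in $S$ set to all ones. Its density with respect to $\mathbb P_0$ is $\prod_{k\in S}w_k$, where $w_k=\prod_l(x_{l,k}/\rho)$. Define
$$\varphi(S)=\sum_c\mathbf 1\{S\cap F_c=\emptyset\}\,\mathbb P_S(A_c\cap G_c).$$
Then $0\le\varphi(S)\le\mathbb P_S(\text{accept})$, and $\varphi(\emptyset)\ge\mathbb P_0(\text{accept})-N/K$.

Let $\Phi(t)=\sum_u\Phi_ut^u$ be the mean of $\varphi(S)$ when $S$ contains each column independently with probability $t$. Then $0\le\Phi\le1$ on $[0,1]$, and $\Phi_1=\sum_k(\varphi(\{k\})-\varphi(\emptyset))$. Hence
$$
\mathbb P_0(\text{accept})-\mathbb P_1(\text{accept})\le\frac{N+|\Phi_1|}K. \tag{1}
$$
Moreover,
$$
\Phi(t)=\sum_c\mathbb P_0(A_c)\,(1-t)^{|F_c|}\int\mathbf 1_{G_c}\prod_{k\notin F_c}\big(1+t(w_k-1)\big)\,d\mu_c. \tag{2}
$$

**Step 3: its coefficients.** The coefficient of $t^u$ in the integral in (2) is $K^u/u!$ times the value of a system. That system has $N$ rows, $u$ slots, and one function for each $r$-subset of $[N]$. Its loads equal $u\,2^{\binom{N-1}{r-1}}$. By Lemma 3 and $\rho^r\le\rho$, its value has absolute value at most $\delta_u^u$, where
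$$
\delta_u=\Gamma\left(\sqrt{\frac\Delta{\rho K}}+\sqrt{\frac u{\rho^rK}}\right),\qquad\Gamma=2^{O(N^{r-1})}.
$$
The coefficient of $t^j$ in $(1-t)^{|F_c|}$ has absolute value at most $(N\Delta)^j/j!$. Since $\delta_u$ increases with $u$, the binomial theorem gives
$$|\Phi_u|\le2^{D_2}\,\frac{(K\delta_u+N\Delta)^u}{u!}.$$
Put $\Gamma'=\Gamma+N$, and note that $\Delta/K\le\sqrt{\Delta/(\rho K)}$. For $u\ge q$ we then have $(\delta_u+N\Delta/K)/u\le\Gamma'a/q$. Using $u!\ge(u/e)^u$,
$$|\Phi_u|\le2^q\,(eK\Gamma'a/q)^u\qquad(u\ge q).$$

**Step 4: Markov's inequality.** Let $t_0=q/(4eK\Gamma'a)$. Since $q\le K$, we have $a\ge q/K$, and so $t_0\le1$. On $[0,t_0]$, the terms of degree above $q$ sum to at most $\sum_{u>q}2^q4^{-u}\le1$ in absolute value.

The truncation of $\Phi$ to degree $q$ is therefore bounded by 2 on that interval. Markov's inequality gives
$$|\Phi_1|\le4q^2/t_0=16eK\Gamma'qa.$$
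Insert this in (1), and note that $N/K\le Nqa$. Applying the same argument to the rejecting leaves bounds the difference in the other direction. ∎

*Proof of Corollary 2.* Let $Y$ be the number of all-ones columns. Under $\mathbb P_0$ it is Binomial$(K,1/K)$, so $\mathbb P_0(Y=0)\ge1/4$ and $\mathbb E_0Y^2\le2$. Also $d\mathbb P_1/d\mathbb P_0=Y$.

Under $\mathbb P_0$, the protocol reports "disjoint" with probability at least $0.24$. Under $\mathbb P_1$ that report is always an error, so by Cauchy–Schwarz it has probability at most $\sqrt{2/100}<0.15$. Apply Theorem 3 with $r=N-1$ and $D_1=0$. Since $\rho^rK=K^{1/N}$, we get $q^3=\Omega_N(K^{1/N})$. ∎

## Appendix E: Lower Bounds for Transformers

*Proof of Theorem 1(3) and of the lower bound in Theorem 2.* We treat heads of order at most $r$. Theorem 1(3) is the case $r=2$. By conditioning on any noise, we may assume that the embedding is deterministic.

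**Step 1: the states are additive.** We claim that, given the values assigned to the earlier gates, every state has the form $\sum_{l=1}^Ng_l(z_l)$. The functions $g_l$ are determined by those values.

This holds initially and is preserved by affine maps. Given its scores, an attention sublayer is a known linear map of the states. Given its pre-activations, an MLP adds a known vector. Given its squared norms, a normalization sublayer is a known linear map. This proves the claim.

It follows that each pre-activation, and the output, is a sum of $N$ terms that each depend on one word. Each score or squared norm is a sum of at most $N^r$ terms that each depend on at most $r$ words.

**Step 2: the protocol.** Process the gates in order. Round each term to a multiple of $2^{-B-\lceil r\log N\rceil}$, and announce it modulo $2^{B+3}$. This takes $O(B+r\log N)$ bits per term. Assign to the gate the sum of the announcements, reduced to $[-2^{B+2},2^{B+2})$. Finally, output the sign of the last gate.

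If a gate evaluates within $[-2^B,2^B]$, its assigned value is correct to within $2^{-B}$. Suppose the model answers the prompt. By induction over the gates, the assigned values form a $B$-bit run, so the protocol outputs $y$.

There are at most $nm+1$ gates of the first kind and $n^rH$ of the second. The protocol therefore has
$$q\le N^{O(r)}Q_r,\qquad D_1+q\le N^{O(r)}Q_r\,(m+1).$$

**Step 3: reduction to binary rows.** Let $\rho=p/2$, and fix the signs $\tau_l=z_{l,k^*}$ for all $l\in[N]$. Draw independent variables $\xi_{l,k}$ with the law of an entry outside the co-concept, conditioned to differ from $\tau_l$. From a binary matrix $x$, form words by setting $z_{l,k}=\tau_l$ if $x_{l,k}=1$, and $z_{l,k}=\xi_{l,k}$ otherwise.

Under $\mathbb P_1$, these words have the law $\mathcal D_s$ given $\tau$. Under $\mathbb P_0$, their law does not depend on $\tau$. For fixed $\xi$, each word is a function of its own row, so Theorem 3 applies.

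Hence, given $\tau$, the probability that the protocol outputs $+1$ is within $\eta$ of a number independent of $\tau$, where
$$
\eta=C^{N^{r-1}}Q_r^{3/2}\left(\sqrt{\frac{m+1}s}+\frac1{\sqrt{Kp^r}}\right).
$$
Since $y=\tau_N$ is uniform, the protocol is correct with probability at most $1/2+\eta$. Finally, $1/s\le1/(Kp^r)$, which gives the stated bounds. ∎

**Lemma 4 (Exact arithmetic).** Consider a transformer with $J\ge1$ sublayers and standard attention, and let $R\ge1$. Suppose that all of the following are at most $2^R$:

- $n$, $m$ and $H$;
- the norms of the embedded tokens and biases, and the operator norms of all matrices;
- the Lipschitz constants of $\phi$ and $\psi$, and the quantities $\|\phi(0)\|$ and $\sup|\psi|$.

Then there is $B=O(J^2R)$ such that the model answers, at precision $B$, every prompt that it classifies with margin $2^{-R}$ in exact arithmetic.

*Proof.* In any run with gate errors at most 1, a sublayer multiplies $1+\max_i\|h_i\|$ by at most $2^{O(R)}$. So all states and gates are bounded by $2^{O(JR)}$. On a ball of that radius, each sublayer is $2^{O(JR)}$-Lipschitz jointly in its input and its gate errors. The output therefore changes by at most $2^{O(J^2R)-B}$. ∎

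## Appendix F: Constructions and Out-of-Distribution Generalization

Under the linear geometry, both $z_k$ and $|z_k|$ are linear functionals of $\boldsymbol x(z)$.

*Proof of Theorem 1(1) and of the upper bound in Theorem 2.* Add a constant token with $\boldsymbol x=0$. Let the query attend to two tuples: the one made of copies of the constant token, and $(z_1,\dots,z_{r-1})$. Use the multilinear score
$$g=\sum_kz_{N,k}\prod_{l<r}|z_{l,k}|,$$
which is $0$ on the constant tuple. All other tokens attend only to the constant tuple.

Let the value be the position indicator of the first demonstration, and output $\operatorname{sig}(g)-1/2$. Except with probability $Kp^r$, these $r$ words share no concept other than $k^*$. In that case $g=y$, and errors of $1/16$ in the scores and the output cannot change the sign. ∎

*Proof of Theorem 1(2).* Split $[K]$ into $w=\min\{K,\lceil Ns/\varepsilon\rceil\}$ buckets, each of size at most $\lceil K/w\rceil$. Let $\operatorname{code}(k)$ be a 1 followed by the binary digits of $k$. For bucket $j$, define the linear functionals
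$$U_j(z)=\sum_{k\in\text{bucket }j}|z_k|\operatorname{code}(k),\qquad T_j(z)=\sum_{k\in\text{bucket }j}z_k.$$
The first coordinate $U_{j,0}(z)$ counts the word's concepts in the bucket.

One head with uniform attention over the demonstrations delivers $\sum_{l\le L}U_j(z_l)$ to the query, for all $j$ at once. An MLP with $O(w\log K)$ ReLUs then computes the nonnegative integers
$$
\pi_j=|U_{j,0}(z_N)-1|+\Big\|\sum_{l\le L}U_j(z_l)-L\,U_j(z_N)\Big\|_1 .
$$
A second MLP with $2w$ neurons computes the output
$$
\sum_j\Big[\operatorname{ReLU}\big(T_j(z_N)-K\pi_j\big)-\operatorname{ReLU}\big(-T_j(z_N)-K\pi_j\big)\Big]=\sum_{j:\ \pi_j=0}T_j(z_N).
$$

Suppose $\pi_j=0$. Then the query has exactly one concept $k$ in bucket $j$, and the demonstrations have $L$ concepts there in total. Each binary digit of these $L$ concepts sums to $L$ times the corresponding digit of $k$, so all of them equal $k$. Hence $k$ is common to all words. Conversely, the bucket of $k^*$ has $\pi_j=0$ if no word has another concept in it.

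The output is thus exactly $y$ outside two events. The first is that a second concept is common to all words, which has probability at most $Kp^N$. The second is that some word has another concept in the bucket of $k^*$, which has probability at most $Np(\lceil K/w\rceil-1)\le\varepsilon$. Lemma 4 gives the stated precision. ∎

*Proof of Proposition 1.* Write $\boldsymbol x_l=\boldsymbol x(z_l)$ and $c=(1-\kappa^2)/4$. The population objective is $\lambda$-strongly convex. Let $\mathbf W^*$ be its minimizer.

**Step 1: the minimizer.** Let $\mathbf R$ be the reflection that fixes every $\boldsymbol a_k$ and negates every $\boldsymbol b_k$. Negating $z_1$ shows that the objective is invariant under $\mathbf W\mapsto\mathbf W\mathbf R$. Negating $z_N$ and $y$ shows that it is invariant under $\mathbf W\mapsto-\mathbf R\mathbf W$. It is also invariant under permutations of the concepts. By uniqueness,
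$$\mathbf W^*=\sum_{k,j}\omega_{kj}\,\boldsymbol b_k\boldsymbol a_j^\top,$$
with a common diagonal value $\omega$ and a common off-diagonal value $\omega'$. Stationarity reads
$$\omega_{kj}=K\,\mathbb E_{\mathcal D_1}\big[\operatorname{sig}(-yg_{\mathbf W^*})\,y\,z_{N,k}\,|z_{1,j}|\big].$$

For $k\ne j$, both entries are nonzero with probability at most $3/K^2$. So $|\omega'|\le3/K$. For $k=j$, splitting on whether $k^*=k$ gives
$$\big|\omega-\mathbb E[\operatorname{sig}(-yg_{\mathbf W^*})\mid k^*=k]\big|\le1/K.$$
In particular, $\omega\le2$. With probability at least $e^{-2}$, neither word has a concept other than $k^*$, and then $yg_{\mathbf W^*}=c\omega\le1/2$. Therefore
$$\omega-\omega'\ge e^{-2}\operatorname{sig}(-1/2)-4/K\ge0.03.$$

**Step 2: convergence.** We use Lemma 1 of [24]. It states that SGD with steps $1/(\lambda t)$ on a $\lambda$-strongly convex objective satisfies $\mathbb E\|\mathbf W^{(T)}-\mathbf W^*\|_F^2\le4G^2/(\lambda^2T)$, provided the stochastic gradients have second moment at most $G^2$.

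Here the gradient of the logistic term has norm at most $\|\boldsymbol x_N\|\|\boldsymbol x_1\|$, whose second moment is at most 4. For $t>1$, the matrix $-\lambda\mathbf W^{(t)}$ is an average of earlier such gradients. So we may take $G=4$, which gives
$$\mathbb E\|\mathbf W^{(T)}-\mathbf W^*\|_F^2\le64K^2/T.$$

**Step 3: testing on $\mathcal D_s$.** Decompose the score as
$$
g_{\mathbf W^{(T)}}=c(\omega-\omega')\sum_kz_{N,k}|z_{1,k}|+c\,\omega'\Big(\sum_kz_{N,k}\Big)\Big(\sum_j|z_{1,j}|\Big)+\boldsymbol x_N^\top(\mathbf W^{(T)}-\mathbf W^*)\boldsymbol x_1 .
$$
The first term equals $c(\omega-\omega')y$ except with probability $s^2/K$. The second term has second moment $O(s^3/K^2)$, which is $O(s^2/K)$.

Given $k^*$, the vectors $\boldsymbol x_N$ and $\boldsymbol x_1$ are independent. Each has covariance of operator norm at most 1, and a mean of squared norm at most $1+Kp^2\le2$. So the third term has second moment at most $9\,\mathbb E\|\mathbf W^{(T)}-\mathbf W^*\|_F^2$.

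By Chebyshev's inequality, the last two terms are each at most $0.01c$ in absolute value, except with probability $C_\kappa(s^2/K+K^2/T)$. Outside the exceptional events, $0.01c\le y\,g_{\mathbf W^{(T)}}\le1$. The prompt is then answered at a precision that depends only on $\kappa$. ∎
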